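\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\renewcommand{\tilde}{\widetilde}
\allowdisplaybreaks
\numberwithin{equation}{section}

\begin{document}

\title{Simultaneous events and the effective sample size of continuous-time dynamic network models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Cox-type models for interaction networks, smooth parameter functions can be estimated at the rate $l_n^{-2/5}$, where $l_n$ is the number of active pairs, provided that no two pairs interact at the same time. We allow simultaneous events within a known family of sets of pairs and model only the intensity of each pair. For designs that are constant in time, with bounded and non-degenerate covariates, the minimax rate is $\tau_n^{-2/5}$, where $\tau_n$ is a fractional packing number. The exact local minimax constant for equal-tailed intervals is given by a convex program. The upper bound extends to predictable designs whose information is stable. We also determine how short an honest confidence interval can be when simultaneous events are possible but do not occur. In a complete e-mail network with $n$ actors and no covariates, the optimal length is of order $n^{-4/5}$ if group messages are ruled out, $n^{-2/3}$ if they are possible but absent, and $n^{-2/5}$ in the worst case.
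\end{abstract}

\section{Introduction}

In this paper we study dynamic interaction networks in which one event may involve several pairs of actors. An e-mail with ten receivers is an interaction of ten pairs, and so is a meeting of five people. We call such events \emph{group events}. They are common: about 30\% of the Enron messages have more than one receiver, and a few have more than fifty \cite{PW13}.

Krei{\ss}, Mammen and Polonik \cite{KMP19} attach a counting process with a Cox-type intensity to each pair, and they name the Enron data as a typical application. They show that a local likelihood estimator of the time-varying parameter is asymptotically normal at the rate $\sqrt{l_nh}$, where $l_n$ is the expected number of active pairs and $h$ is the bandwidth. Their model describes one pair at a time, so it remains meaningful in the presence of group events. Their proof, however, uses that the martingales of different pairs are orthogonal, which excludes such events.

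We ask how far the result can be carried without orthogonality. This is more than a question of correcting standard errors. The statistician sees which pairs jump together and could use this information in any way. We therefore look for bounds that apply to all estimators.

\subsection{Literature Review and Related Work}

Later work on the model of \cite{KMP19} has developed notions of weak dependence on random networks and tests of parametric hypotheses \cite{K21,KMP24}. It uses multivariate counting processes, whose components have no common jumps by definition \cite{ABGK}. Perry and Wolfe \cite{PW13} and Lerner and Lomi \cite{LL23} treat group messages by specifying an intensity for every set of receivers. Marginal models avoid such a specification. They are classical for clustered failure times \cite{WLW89}, where weighted estimating equations \cite{CP95} and varying coefficients \cite{CFZZ07} have been studied, and Sit, Ying and Yu \cite{SYY21} use a marginal model for networks. We know of no minimax theory for marginal intensity models in which the sets that may jump together are large and overlap. Our description of such jumps is the common shock construction of Marshall and Olkin \cite{MO67}.

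Two papers are close to ours in their ideas. Wang, Guo and Ramon \cite{WGR17} weight dependent observations on a hypergraph by a fractional matching. They obtain concentration inequalities for a mean, with the fractional matching number as the sample size. In a model without covariates our weights are theirs. Cocci and Plagborg-M{\o}ller \cite{CPM21} minimize the worst-case variance of asymptotically linear estimators when the correlations between moments are unknown, and they find that it is optimal to discard some of the moments. We identify the optimal weights for regression parameters under an arbitrary family of group events, and we show that no estimator, linear or not, improves even on their constant.

Several tools are borrowed. The saddle point between worst-case variance and least Fisher information follows Huber \cite{H64}, and our risk criterion is that of \cite{H68}. The Taylor smoothness class, and its connection to the Epanechnikov kernel and to two-point problems, is known from Gaussian regression \cite{SY78,F93,D94,AK18}. Our lower bound for confidence intervals combines the arguments of Bahadur and Savage \cite{BS56} and Low \cite{L97}. Linear programs with capped degrees have been used for node privacy in \cite{KNRS13}.

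\subsection{Our Work}
\label{sec:ow}

Let $L_n$ be a set of ordered or unordered pairs $e=(i,j)$ of $n$ actors. We mostly suppress the index $n$. As in \cite{KMP19}, each pair has a counting process $N_e$ on $[0,T]$ whose intensity, with respect to a common filtration satisfying the usual conditions, is
\begin{equation}\label{eq:model}
\lambda_e(t)=C_e(t)\exp\big(\theta(t)^TX_e(t)\big).
\end{equation}
The selector $C_e(t)\in\{0,1\}$ and the covariates $X_e(t)\in\IR^q$ are predictable and observed. The active pairs form the set $E(t)=\{e:C_e(t)=1\}$. Our target is $\psi=c^T\theta(t_0)$ for a fixed $t_0\in(0,T)$ and a fixed vector $c\neq0$.

Let $\cH=\cH_n$ be a known family of non-empty subsets of $L_n$ that contains all singletons and is closed under taking non-empty subsets. We assume that the set of pairs that jump at any one time belongs to $\cH$. Nothing else is assumed about group events. Three examples are:
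\begin{itemize}
\item \emph{No group events:} $\cH$ consists of the singletons.
\item \emph{Multicast:} $\cH$ consists of the sets of ordered pairs with a common sender.
\item \emph{Stars:} $\cH$ consists of the sets of unordered pairs with a common actor.
\end{itemize}
For a vector $y$ indexed by pairs, write $y(S)=\sum_{e\in S}y_e$. For $E\subseteq L_n$ and real $k\ge1$, put
$$\cY(E,k)=\big\{y\in[0,1]^E:\ y(S)\le k\text{ for all }S\in\cH,\ S\subseteq E\big\},\qquad \tau(E,k)=\max_{y\in\cY(E,k)}y(E).$$
We call $\tau(E)=\tau(E,1)$ the \emph{fractional packing number}. In the three examples it is the number of active pairs, the number of active senders, and the fractional matching number of the active graph.

Our results assume bounded, non-degenerate covariates and second order smoothness of $\theta$. The lower bounds are for designs that do not change over time.
\begin{enumerate}
\item The minimax rate for $\psi$ is $\tau(E)^{-2/5}$, and the exact local constant for equal-tailed intervals is given by a convex program (Theorem \ref{thm:minimax}). Hence the rate of \cite{KMP19} can be extended to the family $\cH$ if and only if $\tau(E)$ is of the order of $l_n=|E|$.
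\item A weighted one-step estimator, with an added randomization, attains the bound. Its limit theorem also covers predictable designs whose information is stable (Theorem \ref{thm:clt}).
\item Suppose that the model has an intercept and that group events are possible but absent. Then the shortest honest confidence interval has length of order $\delta$, where $\delta^{5/2}\tau(E,1/\delta)=1$ (Theorem \ref{thm:honest}). This can be much larger than $l_n^{-2/5}$.
\end{enumerate}

Section \ref{sec:model} introduces the convex program and the estimator and states the results. Section \ref{sec:appl} makes them explicit for e-mail networks. The proofs are in Section \ref{sec:proofs}.

\section{Link-based dynamic models with group events}
\label{sec:model}

\subsection{Couplings and the worst-case variance}
\label{sec:program}

For $S\in\cH$, let $N^S(t)$ count the times up to $t$ at which exactly the pairs in $S$ jump. These processes have no common jumps, and $N_e=\sum_{S\ni e}N^S$. Their compensators add up in the same way and are therefore absolutely continuous. So $N^S$ has a predictable intensity $\mu_t(S)$, which can be chosen such that
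\begin{equation}\label{eq:coupling}
\sum_{S\ni e}\mu_t(S)=\lambda_e(t)\qquad\text{for all }e\text{ and }t.
\end{equation}
We call $\mu$ the \emph{coupling}. It is unknown, and it may depend on time and on the past. We write $M^S(t)=N^S(t)-\int_0^t\mu_s(S)ds$.

Consider first a constant parameter $\vartheta$ and a fixed \emph{design} $D=(E,(X_e)_{e\in E})$ whose covariates span $\IR^q$. Let $\lambda_e=\exp(\vartheta^TX_e)$. Let $\cM$ be the polytope of all $\mu\ge0$ on $\{S\in\cH:S\subseteq E\}$ with $\sum_{S\ni e}\mu(S)=\lambda_e$ for $e\in E$. Under the coupling $\mu$, the statistic $\sum_ew_eN_e$ has variance $\sum_S\mu(S)w(S)^2$ per unit of time. Its mean per unit of time has gradient $\sum_e\lambda_ew_eX_e$ in $\vartheta$. This leads to the definitions
\begin{equation}\label{eq:V}
Q(w)=\max_{\mu\in\cM}\sum_S\mu(S)w(S)^2,\qquad
V(D,\vartheta)=\min\Big\{Q(w):\sum_{e\in E}\lambda_ew_eX_e=c\Big\}.
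\end{equation}
The function $Q$ is convex and $Q(w)\ge\sum_e\lambda_ew_e^2$, so the minimum is attained and positive. Let $w(D,\vartheta)$ be the minimizer of smallest Euclidean norm. For each $E$ it is a semialgebraic, hence Borel, function of $(\lambda_e,X_e)_{e\in E}$.

\begin{proposition}\label{prop:basic}
(a) If $\cH$ consists of the singletons, then $V(D,\vartheta)=c^T\big(\sum_e\lambda_eX_eX_e^T\big)^{-1}c$.

(b) If $q=1$, $X_e\equiv1$ and $c=1$, then $V(D,\vartheta)=1/(e^{\vartheta}\tau(E))$ for every $\cH$. Every $y\in\cY(E,1)$ with $y(E)=\tau(E)$ is proportional to a minimizer in \eqref{eq:V}.
\end{proposition}

Part (a) is the fixed design version of the variance $c^T\Sigma^{-1}c/l_n$ in \cite{KMP19}. Part (b) bears on the choice of the selector, which is left open there. Take stars on a bipartite graph, where the fractional matching number is attained by a matching. Without covariates, it is then optimal to select a maximum matching and to ignore all other pairs.

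\subsection{Estimation of time-varying coefficients}
\label{sec:est}

The optimal weights depend on the parameter, so we need a predictable pilot estimator. For an interval $I$ and predictable weights $y_e(t)\ge0$ that vanish outside $E(t)$, let
\begin{equation}\label{eq:lik}
\ell_{I,y}(\vartheta)=\sum_e\int_Iy_e(t)\Big(\vartheta^TX_e(t)\,dN_e(t)-\exp(\vartheta^TX_e(t))\,dt\Big).
\end{equation}
We use the weights $y(t)$ and the numbers $\tau_n$ from Assumption (B2) below. Let $h$ be a bandwidth, $b=\tau_n^{-1/3}$ and $s_m=t_0-h+mb$. For $t\in(s_m,s_{m+1}]$ and $m\ge0$, let $\tilde\theta(t)$ be the maximizer of $\ell_{(s_{m-1},s_m],y}$ over the parameter space $\Theta$. If there are several, we take the one of smallest norm.

With $D_t$ denoting the design at time $t$, put
$$w_t=w(D_t,\tilde\theta(t)),\qquad\tilde V_t=V(D_t,\tilde\theta(t)),\qquad\tilde\lambda_e(t)=C_e(t)\exp(\tilde\theta(t)^TX_e(t)),$$
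with $w_{t,e}=0$ for inactive pairs. At times at which \eqref{eq:B2} below fails, we set $y(t)$, $w_t$ and $\tilde V_t$ equal to zero. For a kernel $K$ write $K_h(t)=h^{-1}K((t-t_0)/h)$. The estimator is
\begin{equation}\label{eq:est}
\hat\psi=\int K_h(t)\,c^T\tilde\theta(t)\,dt+\sum_e\int K_h(t)\,w_{t,e}\big(dN_e(t)-\tilde\lambda_e(t)\,dt\big).
\end{equation}
Its realized variance and its worst-case variance are estimated by
$$\hat s^2=\sum_S\int K_h(t)^2w_t(S)^2dN^S(t)\qquad\text{and}\qquad\bar s^2=\int K_h(t)^2\,\tilde V_t\,dt.$$
Since the coupling may react to the past, $\hat s^2/\bar s^2$ need not converge to a constant. To obtain a normal limit for every coupling, we also consider
$$\check\psi=\hat\psi+\big((\bar s^2-\hat s^2)_+\big)^{1/2}\,\xi,$$
where $\xi$ is standard normal and independent of everything else. The randomization is used only for the exact constant and is not needed for the rate.

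\subsection{Assumptions}
\label{sec:ass}

We call the design \emph{static} if $C_e$ and $X_e$ are deterministic and constant in time. It may still depend on $n$. Given the data of the preceding month, the second bike share analysis in \cite{KMP19} has a static design. The set $\Theta$ and the constants $A,B,\Gamma,\kappa>0$ below do not depend on $n$.

{\bf (B1) Boundedness}\\
{\em The set $\Theta\subseteq\IR^q$ is compact and convex, and $\|X_e(t)\|\le B$ for all $e$ and $t$.}

{\bf (B2) Identifiability}\\
{\em There are numbers $\tau_n\to\infty$ and predictable weights $y(t)\in\cY(E(t),1)$ such that, with probability tending to one, for all $t\in[t_0-2h,t_0+h]$,
\begin{equation}\label{eq:B2}
\tau(E(t))\le\tau_n\qquad\text{and}\qquad\sum_ey_e(t)X_e(t)X_e(t)^T\succeq\kappa\tau_n\,\mathrm{Id}.
\end{equation}
For a static design, $y$ is deterministic and constant in time, and $\tau_n=\tau(E)$.}

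This says that the covariates are non-degenerate on some packing whose size is of maximal order. For a static design with $X_e\equiv1$ it only says that $\tau(E)\to\infty$. Neither exchangeability nor the absence of hubs is required.

{\bf (B3) Smoothness of Parameter}\\
{\em The function $\theta:[0,T]\to\Theta$ is twice continuously differentiable, $\|\theta'\|\le A$, and for all $t$,
$$\big|c^T\big(\theta(t)-\theta(t_0)-\theta'(t_0)(t-t_0)\big)\big|\le\tfrac12\Gamma(t-t_0)^2.$$}

This is a uniform version of the smoothness assumption in \cite{KMP19}. The last two assumptions appear only in Theorem \ref{thm:clt}.

{\bf (B4) Kernel and Bandwidth}\\
{\em The kernel $K$ is a bounded, symmetric probability density on $[-1,1]$, and $\tau_n^{-1/3}\le h\to0$.}

{\bf (B5) Stable Information}\\
{\em There are numbers $V_n>0$ with $\sup_{|t-t_0|\le h}|V(D_t,\theta(t_0))/V_n-1|\to0$ in probability.}

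For static designs (B5) is automatic. For multicast without covariates it is a law of large numbers for the number of active senders.

\subsection{The main asymptotic results}

For a radius $r>0$ we measure the error of an estimator $\bar\psi$ under a law $\IP$ by
$$\mathcal R(\bar\psi,\IP,r)=\max\big\{\IP(\bar\psi>\psi+r),\ \IP(\bar\psi<\psi-r)\big\}.$$

\begin{theorem}\label{thm:minimax}
Let the design $D$ be static and suppose that (B1) and (B2) hold. Fix $z>0$ and an interior point $\theta^*$ of $\Theta$, and put
$$V_n=V(D,\theta^*),\qquad h_n=\Big(\frac{15z^2V_n}{4\Gamma^2}\Big)^{1/5},\qquad r_n=\tfrac12\Gamma h_n^2.$$
Let $\eta_n\to0$ with $\eta_n/r_n\to\infty$. Let $\cP_n$ be the set of all laws that satisfy \eqref{eq:model}, (B3) and $\|\theta(t_0)-\theta^*\|\le\eta_n$, with an arbitrary coupling on $\cH$. Then $V_n\asymp1/\tau_n$, so that $r_n\asymp\tau_n^{-2/5}$, and
$$\lim_{n\to\infty}\ \inf_{\bar\psi}\ \sup_{\IP\in\cP_n}\mathcal R(\bar\psi,\IP,r_n)=\Phi(-z).$$
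Here $\Phi$ is the standard normal distribution function, and the infimum is over all, possibly randomized, estimators. The limit is attained by $\check\psi$ with $K(s)=\frac34(1-s^2)_+$ and $h=h_n$.
\end{theorem}

Thus $r_n$ is asymptotically the smallest radius of an interval of fixed length that errs on each side with probability at most $\Phi(-z)$. The graph, the covariates and the family $\cH$ enter only through $V_n$. The least favourable laws are Poisson processes, so it would not help to know that the coupling is deterministic.

The upper bound follows from the next result, in which the design may depend on the past.

\begin{theorem}\label{thm:clt}
Suppose that (B1)--(B5) hold. The parameter function may depend on $n$, and the coupling on $\cH$ is arbitrary. Put $\sigma_n^2=h^{-1}V_n\int K^2$ and $\beta_n=\int K_h(t)c^T\theta(t)dt-\psi$. Then $V_n\asymp1/\tau_n$, $|\beta_n|\le\frac12\Gamma h^2\int s^2K(s)ds$, and
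$$\hat\psi-\psi-\beta_n=O_P(\sigma_n),\qquad\frac{\check\psi-\psi-\beta_n}{\sigma_n}\overset{d}{\to}N(0,1),\qquad\frac{\bar s}{\sigma_n}\overset{\IP}{\to}1.$$
\end{theorem}

\subsection{Confidence intervals when no group event occurs}

Group events are observed. One might therefore hope to return to the confidence intervals of \cite{KMP19} whenever the data contain none. The obstacle is that large group events can contribute noticeably to the intensities while being too rare to be seen near $t_0$.

For a static design, let $\delta_n\in(0,1]$ be the solution of
\begin{equation}\label{eq:delta}
\delta^{5/2}\,\tau(E,1/\delta)=1.
\end{equation}
The solution exists and is unique, because $\tau(E)\ge1$ and $\delta\,\tau(E,1/\delta)=\max\{y(E):y\in\cY(E,1),\ y\le\delta\}$ is positive, continuous and non-decreasing in $\delta$. With $l_n=|E|$ we have $l_n^{-2/5}\le\delta_n\le\tau_n^{-2/5}$.

Let $\cP_n'$ be the set of all laws satisfying \eqref{eq:model}, with an arbitrary coupling on $\cH$ and a twice continuously differentiable $\theta:[0,T]\to\Theta$ with $\|\theta'\|,\|\theta''\|\le A$. We call a random interval $J$ \emph{honest} if $\IP(\psi\in J)\ge1-\alpha$ for all $\IP\in\cP_n'$.

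\begin{theorem}\label{thm:honest}
Let the design be static, suppose that (B1) and (B2) hold, and let $0<\alpha<1/2$.

(a) Suppose that the first component of every $X_e$ is one. Let $\IP_0$ be the law under which the $N_e$ are independent Poisson processes and $\theta\equiv\theta^*$, an interior point of $\Theta$. For every $\gamma>0$ there is a $c_1>0$ such that, for large $n$, every honest interval satisfies
$$\IP_0\big(|J|\ge c_1\delta_n\big)\ge1-2\alpha-\gamma.$$

(b) Suppose that $\sum_ey_eX_eX_e^T\succeq\kappa\,\tau(E,1/\delta_n)\,\mathrm{Id}$ for some $y\in\cY(E,1/\delta_n)$. Then there is a $c_2<\infty$ and, for large $n$, an honest interval that always has length at most $c_2\tau_n^{-2/5}$, and that has length at most $c_2\delta_n$ whenever no group event is observed.
\end{theorem}

For $X_e\equiv1$ the additional conditions in (a) and (b) hold automatically.

\begin{remark}\label{rem:crit}
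Put $k_0=l_n^{2/5}\ge1/\delta_n$. Then $\delta_n\asymp l_n^{-2/5}$ if and only if $\tau(E,k_0)\asymp l_n$. This follows from \eqref{eq:delta} and
$$\tau(E,k_0)/(\delta_nk_0)\le\tau(E,1/\delta_n)\le\tau(E,k_0).$$
For stars, the condition says that a fixed proportion of the active pairs can be kept, fractionally, in a subgraph with degrees at most $l_n^{2/5}$.
\end{remark}

We do not treat adaptation to couplings between the worst case and the case without group events, nor the data-driven choice of the bandwidth.

\section{Application to E-mail Networks}
\label{sec:appl}

\subsection{Example 1: No covariates}

Let $X_e\equiv1$ and $\theta\equiv0$, and let $\Theta=[-1,1]$. Up to truncation to $\Theta$, the estimator of \cite{KMP19} is
$$\hat\theta=\log\Big(l_n^{-1}\sum_e\int K_h\,dN_e\Big).$$

Take first the complete undirected graph. Let $P_1,\dots,P_n$ be independent Poisson processes with rate $1/2$, and let $N_{(i,j)}=P_i+P_j$. Assumptions (A1)--(A7) of \cite{KMP19} hold with $h=n^{-2/5}$, because the covariates, the selectors and the parameter are constant. However, $\hat\theta=\log(2n^{-1}\sum_i\int K_h\,dP_i)$, so that
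$$\sqrt{nh/2}\;\hat\theta\overset d\to N\Big(0,\int K^2\Big),$$
and $\sqrt{l_nh}\,\hat\theta$ is not tight. The absence of common jumps is thus a separate hypothesis of their theorem, not implied by (A1)--(A7). The number $n/2$ is the fractional matching number of the complete graph, and by Theorem \ref{thm:minimax} no other method avoids this loss in the worst case.

Now consider multicast, and let $d_i$ be the number of active pairs with sender $i$. Then $\tau(E,k)=\sum_i\min(d_i,k)$. If $d_i=d\ge1$ for all $i$, Theorems \ref{thm:minimax} and \ref{thm:honest} give the following optimal orders for the length of a confidence interval.
\begin{center}
\begin{tabular}{ll}
\hline
Group messages are ruled out & $(nd)^{-2/5}$\\
Group messages are possible but absent & $\max\{(nd)^{-2/5},\,n^{-2/3}\}$\\
Worst case & $n^{-2/5}$\\
\hline
\end{tabular}
\end{center}
The first two lines have the same order exactly when $d=O(n^{2/3})$.

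If the degrees are unequal, the weights can decide about consistency. Suppose that actor $1$ always writes to all other actors at once, that every other actor has one receiver, and that the senders act independently with rate one. Let $h\to0$ and $nh\to\infty$. With probability tending to one, actor $1$ sends nothing in the window, and so $\hat\theta\to-\log2$ in probability. On the other hand $\tau(E)=n\asymp l_n$, and $\hat\psi$ with $h\asymp n^{-1/5}$ attains the full rate $l_n^{-2/5}$.

\subsection{Example 2: Multicast with covariates}

For multicast, the program \eqref{eq:V} reduces to a problem in $q-1$ variables. Let $E_i$ be the set of active pairs with sender $i$. For $u\in\IR^q$ and each sign, let $G_{i,u}^\pm$ be the smallest non-negative, non-decreasing, concave function on $[0,\infty)$ whose graph lies on or above the points
\begin{equation}\label{eq:points}
\big(\lambda_e,\ \pm\lambda_eX_e^Tu\big),\qquad e\in E_i.
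\end{equation}

\begin{proposition}\label{prop:multicast}
For multicast,
$$\frac1{V(D,\vartheta)}=\min_{u:\,c^Tu=1}\ \sum_{i}\int_0^\infty\Big((G_{i,u}^+)'(s)^2+(G_{i,u}^-)'(s)^2\Big)\,ds.$$
If $u$ attains this minimum, then an optimal weight $w_e$ can be positive (negative) only if the point of $e$ in \eqref{eq:points} is a corner of $G_{i,u}^+$ (of $G_{i,u}^-$).
\end{proposition}

The formula is a local analogue of the fact that the smallest experiment that dominates several two-point experiments is described by the concave majorant of their ROC curves; see \cite{BR14} for this lattice property.

For instance, let $X_e=(1,Z_e)^T$, $\vartheta=0$ and $c=(0,1)^T$. Suppose that each of $n$ senders has $d\ge2$ receivers, with covariates $Z_e=0,\frac1{d-1},\dots,1$. The integral equals $(u_1+1)_+^2+(-u_1)_+^2$, which is smallest at $u_1=-1/2$. Hence $V=2/n$, and only the two extreme receivers of each sender are used. The unweighted likelihood corresponds to $w_e=(Z_e-\frac12)/\sum_{e'}(Z_{e'}-\frac12)^2$. By \eqref{eq:Qmulti} below, these weights have $nQ(w)\to9/2$ as $d\to\infty$. Even in this regular network, correcting the standard errors therefore leaves a worst-case efficiency of only $4/9$.

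\section{Proofs}
\label{sec:proofs}

We write $C$ for constants that do not depend on $n$, on $\cH$, on the coupling or on the particular parameter function. Under (B1), $0<\lambda_-\le\exp(\vartheta^TX_e)\le\lambda_+<\infty$ for all $\vartheta\in\Theta$. The vectors $|w|$, $w^+$ and $w^-$ are formed componentwise.

\subsection{The convex program}

In this subsection $D$ and $\vartheta$ are fixed, and $V=V(D,\vartheta)$. Linear programming duality gives
\begin{equation}\label{eq:dual}
Q(w)=\min\Big\{\sum_e\lambda_ev_e:\ v(S)\ge w(S)^2\text{ for all }S\in\cH,\ S\subseteq E\Big\}.
\end{equation}
The constraints for singletons force $v\ge0$.

The first lemma provides a least favourable coupling $\mu$, a least favourable direction $u$, and a score $g$ for group events. Its last claim bounds the score of a group event independently of the size of the group. This is why the limits in Theorems \ref{thm:minimax} and \ref{thm:clt} are Gaussian.

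\begin{lemma}\label{lem:saddle}
Let $w$ be a minimizer in \eqref{eq:V}, and put $g(S)=w(S)/V$. There are $\mu\in\cM$ and $u\in\IR^q$ with $c^Tu=1$ such that, with $x_e=X_e^Tu$,
\begin{equation}\label{eq:saddle}
\sum_S\mu(S)g(S)^2=\frac1V,\qquad\sum_{S\ni e}\mu(S)g(S)=\lambda_ex_e\quad\text{for all }e\in E.
\end{equation}
Moreover, $|w|(S)\le4V\max_e|x_e|$ for all $S\in\cH$ with $S\subseteq E$.
\end{lemma}

\begin{proof}
The function $Q$ is the maximum of finitely many convex quadratic forms, one for each vertex of $\cM$. Its subgradients at $w$ are therefore the vectors $\big(2\sum_{S\ni e}\mu(S)w(S)\big)_e$, where $\mu$ attains the maximum in $Q(w)$. Since $w$ minimizes $Q$ under linear constraints, one of these subgradients is a linear combination of the gradients of the constraints. Thus there are a maximizing $\mu$ and a vector $\zeta\in\IR^q$ with
$$\sum_{S\ni e}\mu(S)w(S)=\lambda_eX_e^T\zeta\qquad\text{for all }e.$$
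Multiplying by $w_e$ and summing gives $V=c^T\zeta$. With $u=\zeta/V$ we obtain \eqref{eq:saddle}.

Let $v$ attain the minimum in \eqref{eq:dual}. By complementary slackness, $v(S)=w(S)^2$ whenever $\mu(S)>0$. For such an $S$ and $e\in S$, the set $S\setminus\{e\}$ is empty or belongs to $\cH$. Hence
$$v_e=v(S)-v(S\setminus\{e\})\le w(S)^2-(w(S)-w_e)^2\le2w_ew(S).$$
We multiply by $\mu(S)$ and sum over $S\ni e$. By \eqref{eq:saddle}, this gives $v_e\le2Vw_ex_e$.

Now let $S\in\cH$, $S\subseteq E$, be any set on which $w$ has constant sign. Then
$$|w|(S)^2\le v(S)\le2V\max_e|x_e|\cdot|w|(S),$$
so that $|w|(S)\le2V\max_e|x_e|$. An arbitrary $S$ splits into at most two sets of this kind.
\end{proof}

\begin{lemma}\label{lem:bounds}
Assume (B1), let $\vartheta\in\Theta$, and suppose that $D$ satisfies \eqref{eq:B2} for some $y\in\cY(E,1)$. Then the quantities of Lemma \ref{lem:saddle} satisfy
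$$\frac1{C\tau_n}\le V\le\frac C{\tau_n},\qquad\|u\|\le C,\qquad|w|(S)\le\frac C{\tau_n},\qquad|g(S)|\le C,\qquad|w|(E)\le C,$$
where $S\in\cH$, $S\subseteq E$. Furthermore, for all $\vartheta'\in\Theta$,
\begin{equation}\label{eq:cont}
V(D,\vartheta')\le\exp\big(3B\|\vartheta'-\vartheta\|\big)\,V(D,\vartheta).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:saddle}, $|w|/(4BV\|u\|)$ belongs to $\cY(E,1)$. Hence
\begin{equation}\label{eq:b1}
\|c\|=\Big\|\sum_e\lambda_ew_eX_e\Big\|\le\lambda_+B\,|w|(E)\le4\lambda_+B^2\,V\|u\|\,\tau_n.
\end{equation}
Put $a=\sum_e\lambda_ey_ex_e^2$. Since $y(S)\le1$, we have $(\sum_{e\in S}y_ex_e)^2\le\sum_{e\in S}y_ex_e^2$. Therefore \eqref{eq:saddle} and the Cauchy--Schwarz inequality give
$$a=\sum_S\mu(S)g(S)\sum_{e\in S}y_ex_e\le V^{-1/2}\Big(\sum_S\mu(S)\sum_{e\in S}y_ex_e^2\Big)^{1/2}=(a/V)^{1/2}.$$
So $a\le1/V$. Together with \eqref{eq:B2} and \eqref{eq:b1}, this shows that
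$$\lambda_-\kappa\tau_n\|u\|^2\le1/V\le C\tau_n\|u\|.$$
Thus $\|u\|\le C$. Since also $\|u\|\ge1/\|c\|$, the bounds on $V$ follow. The bounds on $w$ and $g$ then follow from Lemma \ref{lem:saddle} and \eqref{eq:b1}.

For \eqref{eq:cont}, let $\lambda_e'=\exp(\vartheta'^TX_e)$ and $\rho=\exp(B\|\vartheta'-\vartheta\|)$. The weights $w_e'=w_e\lambda_e/\lambda_e'$ are feasible at $\vartheta'$. They have the same signs as $w$, and $|w'|\le\rho|w|$. Let $v$ attain the minimum in \eqref{eq:dual} for $w$. Since $\cH$ is closed under subsets and $v\ge0$,
$$w'(S)^2\le\rho^2\max\{w^+(S)^2,w^-(S)^2\}\le\rho^2v(S).$$
Applying \eqref{eq:dual} at $\vartheta'$ gives $V(D,\vartheta')\le\rho^2\sum_e\lambda_e'v_e\le\rho^3V$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:basic}]
In (a) we have $Q(w)=\sum_e\lambda_ew_e^2$, and the claim is the Gauss--Markov theorem.

In (b), write $\lambda=e^\vartheta$ and $\tau=\tau(E)$. If $y\in\cY(E,1)$ and $y(E)=\tau$, then $w=y/(\lambda\tau)$ is feasible. From $y(S)^2\le y(S)$ we get $Q(w)\le\lambda y(E)/(\lambda\tau)^2=1/(\lambda\tau)$.

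Conversely, by linear programming duality there is a $\pi\ge0$ with total mass $\tau$ and $m_e:=\sum_{S\ni e}\pi(S)\ge1$ for all $e\in E$. Replace each $S$ by the random subset that keeps every $e\in S$ independently with probability $1/m_e$, and discard the empty set. The resulting measure $\pi'$ has total mass at most $\tau$, and $\mu=\lambda\pi'\in\cM$. Every feasible $w$ satisfies $\sum_S\mu(S)w(S)=\lambda w(E)=1$. The Cauchy--Schwarz inequality gives $Q(w)\ge1/(\lambda\tau)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:multicast}]
Let $\mathcal I(u)=\max_w\{2\sum_e\lambda_ew_eX_e^Tu-Q(w)\}$, and let $w^*$ be a minimizer in \eqref{eq:V}. If $c^Tu=1$, the choice $w=w^*/V$ gives the value $1/V$, so $\mathcal I(u)\ge1/V$. For the vector $u$ of Lemma \ref{lem:saddle} and every $w$,
$$2\sum_e\lambda_ew_ex_e-Q(w)\le\sum_S\mu(S)\big(2g(S)w(S)-w(S)^2\big)\le\frac1V.$$
Hence $1/V=\min_{c^Tu=1}\mathcal I(u)$, and $w^*/V$ attains the maximum in $\mathcal I(u)$ at every minimizing $u$.

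Put $W_i^\pm(s)=\sum_{e\in E_i}w_e^\pm\Ind(s<\lambda_e)$. We claim that
\begin{equation}\label{eq:Qmulti}
Q(w)=\sum_i\int_0^\infty\big(W_i^+(s)^2+W_i^-(s)^2\big)ds.
\end{equation}
For the upper bound, use $w(S)^2\le w^+(S)^2+w^-(S)^2$ and expand the squares. The sum $\sum_{S\ni e,e'}\mu(S)$ is at most $\min(\lambda_e,\lambda_{e'})$, and it vanishes if $e$ and $e'$ have different senders. For the lower bound, map Lebesgue measure on $[0,\infty)$ by
$$s\mapsto\{e\in E_i:w_e\ge0,\ \lambda_e>s\}\qquad\text{and by}\qquad s\mapsto\{e\in E_i:w_e<0,\ \lambda_e>s\}.$$
The sum of these image measures over all $i$, with the empty set discarded, belongs to $\cM$ and attains the right side of \eqref{eq:Qmulti}.

Fix $u$ and drop it from the notation. The function $G_i^\pm$ is piecewise linear, vanishes at zero and is eventually constant. Its corners are points from \eqref{eq:points} with positive ordinate. We have
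$$\sum_{e\in E_i}\lambda_ew_eX_e^Tu\le\sum_\pm\sum_{e\in E_i}w_e^\pm G_i^\pm(\lambda_e)=\sum_\pm\int_0^\infty(G_i^\pm)'\,W_i^\pm.$$
With \eqref{eq:Qmulti}, this gives
$$2\sum_e\lambda_ew_eX_e^Tu-Q(w)\le\sum_{i,\pm}\int\big((G_i^\pm)'\big)^2-\sum_{i,\pm}\int\big(W_i^\pm-(G_i^\pm)'\big)^2.$$
Choose one pair at each corner of $G_i^\pm$, give it the drop in slope as its weight, with the corresponding sign, and give weight zero to all other pairs. Then equality holds and $W_i^\pm=(G_i^\pm)'$ almost everywhere. This proves the formula. Every maximizer must also satisfy $W_i^\pm=(G_i^\pm)'$ almost everywhere, and $G_i^\pm(\lambda_e)=\pm\lambda_eX_e^Tu$ whenever $w_e^\pm>0$. This proves the last statement.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}

Let $\Omega_n$ be the event in (B2), and put $\varepsilon(t)=\|\tilde\theta(t)-\theta(t)\|$.

\begin{lemma}\label{lem:pilot}
Assume (B1)--(B4). Then $\IE\big(\Ind_{\Omega_n}\varepsilon(t)^2\big)\le C\tau_n^{-2/3}$ for all $t\in(t_0-h,t_0+h]$.
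\end{lemma}

\begin{proof}
We start with a general inequality. Suppose that $\sum_ey_eX_eX_e^T\succeq\kappa\tau\,\mathrm{Id}$ on $I$ for some $\tau>0$, and let $\bar\vartheta$ maximize $\ell_{I,y}$ over $\Theta$. The Hessian of $\ell_{I,y}$ is at most $-\lambda_-\kappa\tau|I|\,\mathrm{Id}$ on $\Theta$. For every $\vartheta\in\Theta$, Taylor's formula and $\ell_{I,y}(\bar\vartheta)\ge\ell_{I,y}(\vartheta)$ therefore give
\begin{equation}\label{eq:concave}
\|\bar\vartheta-\vartheta\|\le\frac{2\|\nabla\ell_{I,y}(\vartheta)\|}{\lambda_-\kappa\tau|I|}.
\end{equation}
Let $t\in(s_m,s_{m+1}]$. Then $I=(s_{m-1},s_m]$ lies in $[t_0-2h,t_0+h]$, because $b\le h$. We have
\begin{align*}
\nabla\ell_{I,y}(\theta(t))&=\sum_S\int_I\sum_{e\in S}y_e(s)X_e(s)\,dM^S(s)\\
&\quad+\sum_e\int_Iy_e(s)X_e(s)\big(\exp(\theta(s)^TX_e(s))-\exp(\theta(t)^TX_e(s))\big)ds.
\end{align*}
By the convention of Section \ref{sec:est}, $\sum_ey_e(s)\le\tau_n$ holds surely. Hence the second term has norm at most $C\tau_nb^2$. Since $y(S)\le1$, \eqref{eq:coupling} gives
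\begin{equation}\label{eq:packvar}
\sum_S\mu_s(S)\Big\|\sum_{e\in S}y_e(s)X_e(s)\Big\|^2\le B^2\sum_e\lambda_e(s)y_e(s)\le C\tau_n.
\end{equation}
The $M^S$ are orthogonal, so the first term has second moment at most $C\tau_nb$. By \eqref{eq:concave}, $\IE(\Ind_{\Omega_n}\varepsilon(t)^2)\le C(b^2+(\tau_nb)^{-1})$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
The bound on $\beta_n$ follows from (B3) and the symmetry of $K$. Lemma \ref{lem:bounds}, (B2) and (B5) give $V_n\asymp1/\tau_n$, so that $\sigma_n\asymp(\tau_nh)^{-1/2}$.

\emph{Step 1: Expansion.} We have $|\lambda_e-\tilde\lambda_e-\tilde\lambda_eX_e^T(\theta-\tilde\theta)|\le C\varepsilon^2$ at every time. On $\Omega_n$, the weights satisfy $\sum_e\tilde\lambda_e(t)w_{t,e}X_e(t)=c$ and $\sum_e|w_{t,e}|\le C$. Inserting this into \eqref{eq:est}, we obtain on $\Omega_n$
$$\hat\psi-\psi-\beta_n=\sigma_nZ+R,\qquad Z=\sum_S\int F_t(S)\,dM^S(t),\qquad F_t(S)=\frac{K_h(t)w_t(S)}{\sigma_n},$$
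where $|R|\le C\int K_h(t)\varepsilon(t)^2dt$. By Lemma \ref{lem:pilot}, $R=O_P(\tau_n^{-2/3})=o_P(\sigma_n)$.

\emph{Step 2: Jumps and variances.} The process $F$ is predictable. By Lemma \ref{lem:bounds}, $|F_t(S)|\le C(\tau_nh)^{-1/2}$ holds surely, and this bound tends to zero. Let $v$ attain the minimum in \eqref{eq:dual} for $w_t$ and $\tilde\lambda(t)$. By \eqref{eq:coupling},
$$\sum_S\mu_t(S)w_t(S)^2\le\sum_e\lambda_e(t)v_e\le e^{B\varepsilon(t)}\,\tilde V_t.$$
Since $\tilde V_t\le C/\tau_n$, the predictable variation $\langle Z\rangle=\sum_S\int F_t(S)^2\mu_t(S)dt$ is surely bounded by a constant. In particular $Z=O_P(1)$, which proves the statement about $\hat\psi$.

On $\Omega_n$, \eqref{eq:cont} gives $|\tilde V_t/V(D_t,\theta(t_0))-1|\le C(\varepsilon(t)+h)$. By Lemma \ref{lem:pilot}, $h^{-1}\int_{t_0-h}^{t_0+h}\varepsilon(t)dt=o_P(1)$. With (B5) we conclude that
$$\bar s^2/\sigma_n^2\overset\IP\to1\qquad\text{and}\qquad(\langle Z\rangle-1)_+\overset\IP\to0.$$
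Furthermore,
$$\IE\big(\hat s^2/\sigma_n^2-\langle Z\rangle\big)^2=\IE\sum_S\int F_t(S)^4\mu_t(S)dt\le\frac C{\tau_nh}\to0.$$
It follows that $(\check\psi-\psi-\beta_n)/\sigma_n=Z'+o_P(1)$, where $Z'=Z+((1-\langle Z\rangle)_+)^{1/2}\xi$.

\emph{Step 3: The limit.} Fix $x\in\IR$. The variable
$$\exp\Big(\mathrm ixZ-\sum_S\int\big(e^{\mathrm ixF_t(S)}-1-\mathrm ixF_t(S)\big)\mu_t(S)dt\Big)$$
is the terminal value of a stochastic exponential, which is a local martingale bounded by $\exp(x^2\langle Z\rangle/2)$. It therefore has expectation one. The sum in the exponent differs from $-x^2\langle Z\rangle/2$ by at most $|x|^3\langle Z\rangle\sup|F|$, which tends to zero uniformly. Hence $\IE\exp(\mathrm ixZ+x^2\langle Z\rangle/2)\to1$. Integrating out $\xi$ and using bounded convergence, we get
$$\IE e^{\mathrm ixZ'}=\IE e^{\mathrm ixZ-x^2(1-\langle Z\rangle)_+/2}=e^{-x^2/2}\,\IE e^{\mathrm ixZ+x^2\langle Z\rangle/2}+o(1)\to e^{-x^2/2}.$$
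This completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}

The relation $V_n\asymp1/\tau_n$ is part of Lemma \ref{lem:bounds}. Let $\mu$, $g$, $u$ and $x_e$ be as in Lemma \ref{lem:saddle} for $\vartheta=\theta^*$.

For a function $f$ of time, the couplings $\mu(S)(1\pm f(t)g(S))$ have the marginals $\lambda_e(1\pm f(t)x_e)$. These agree with the model \eqref{eq:model} only to first order. The error cannot be ignored, because the number of pairs may be much larger than $\tau_n$. The next lemma removes it by an operation that is the same for both signs and therefore adds no information.

\begin{lemma}\label{lem:kernel}
Let $\epsilon>0$, and let $\varsigma(a)=\sinh(a)/a$ with $\varsigma(0)=1$. Let $f$ be a continuous function with $|f(t)g(S)|<1$ and $\varsigma(f(t)x_e)\le1+\epsilon$ for all $t$, $S$ and $e$. Let $\Pi_\pm$ be the law of the Poisson process on $[0,T]\times\cH$ with intensity
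$$(1+\epsilon)\,\mu(S)\big(1\pm f(t)g(S)\big).$$
There is a single Markov kernel that maps $\Pi_+$ and $\Pi_-$ to laws $\IP_+$ and $\IP_-$ of Poisson processes on $[0,T]\times\cH$ that satisfy \eqref{eq:model} with $\theta(t)=\theta^*\pm f(t)u$.
\end{lemma}

\begin{proof}
Write $a=f(t)x_e$. At every point $(t,S)$, keep each $e\in S$ independently with probability $\varsigma(a)/(1+\epsilon)$, and delete the point if nothing is kept. Then add, for each $e\in E$, an independent Poisson process of points $(t,\{e\})$ with intensity $\lambda_e(\cosh a-\varsigma(a))\ge0$. Neither step depends on the sign. The result is a Poisson process, and its marks lie in $\cH$. By \eqref{eq:saddle}, the intensity of the pair $e$ is
$$\varsigma(a)\lambda_e(1\pm a)+\lambda_e(\cosh a-\varsigma(a))=\lambda_e(\cosh a\pm\sinh a)=\lambda_e\exp(\pm a).$$
This equals $\exp((\theta^*\pm f(t)u)^TX_e)$.
\end{proof}

\emph{The lower bound.} Fix $\epsilon>0$. Choose a twice continuously differentiable function $\phi$ with compact support such that $(1-s^2)_+\le\phi(s)\le1$ and $\int\phi^2\le\frac{16}{15}+\epsilon$. Put
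$$f(t)=(1+\epsilon)^2\,r_n\,\phi\Big(\frac{t-t_0}{(1+\epsilon)h_n}\Big).$$
Then $f'(t_0)=0$ and $|f(t)-f(t_0)|\le\frac12\Gamma(t-t_0)^2$. Also $\sup|f|=O(r_n)$ and $\sup|f'|=O(h_n)$. By Lemma \ref{lem:bounds}, $u$, $x_e$ and $g$ are bounded. For large $n$, Lemma \ref{lem:kernel} therefore applies, and $\IP_\pm\in\cP_n$.

The targets under $\IP_\pm$ are $c^T\theta^*\pm(1+\epsilon)^2r_n$. For every estimator $\bar\psi$ it follows that
\begin{align}
\sup_{\IP\in\cP_n}\mathcal R(\bar\psi,\IP,r_n)&\ge\tfrac12\big(\IP_-(\bar\psi\ge c^T\theta^*)+\IP_+(\bar\psi<c^T\theta^*)\big)\nonumber\\
&\ge\tfrac12\big(\Pi_-(Y>0)+\Pi_+(Y\le0)\big),\label{eq:NP}
\end{align}
where $Y=\log(d\Pi_+/d\Pi_-)$. The second step uses Lemma \ref{lem:kernel} and the Neyman--Pearson lemma.

Put $a=f(t)g(S)$, which tends to zero uniformly. The variable $Y$ is the sum of $\log\frac{1+a}{1-a}$ over the points of the process, minus $2(1+\epsilon)\sum_S\int a\,\mu(S)dt$. Note that
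$$(1\pm a)\log\tfrac{1+a}{1-a}-2a=\pm2a^2+O(|a|^3),\qquad(1\pm a)\log^2\tfrac{1+a}{1-a}=4a^2+O(|a|^3).$$
Hence, under $\Pi_\pm$, $Y$ has mean $\pm d_\epsilon^2/2+o(1)$ and variance $d_\epsilon^2+o(1)$, where
$$d_\epsilon^2=4(1+\epsilon)\sum_S\mu(S)g(S)^2\int f^2=4(1+\epsilon)^6\,\frac{r_n^2h_n}{V_n}\int\phi^2=4z^2(1+\epsilon)^6\,\frac{15}{16}\int\phi^2.$$
The third absolute moment of the jump measure of $Y$ is $O(\sup|a|)$, so $Y$ is asymptotically normal under both laws. The right side of \eqref{eq:NP} therefore tends to $\Phi(-d_\epsilon/2)$. As $\epsilon\to0$, this tends to $\Phi(-z)$.

\emph{The upper bound.} Take any sequence $\IP_n\in\cP_n$. By \eqref{eq:cont} and $\eta_n\to0$, (B5) holds with $V_n=V(D,\theta^*)$. Since $h_n\asymp\tau_n^{-1/5}$, (B4) holds for large $n$. The Epanechnikov kernel has $\int K^2=3/5$ and $\int s^2K(s)ds=1/5$. Thus
$$|\beta_n|\le\frac{r_n}5\qquad\text{and}\qquad\frac{(4r_n/5)^2}{\sigma_n^2}=\frac{4\Gamma^2h_n^5}{15V_n}=z^2.$$
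Theorem \ref{thm:clt} gives $\limsup_n\mathcal R(\check\psi,\IP_n,r_n)\le\Phi(-z)$. Since the sequence was arbitrary, the same bound holds for the supremum over $\cP_n$. \qed

\subsection{Proof of Theorem \ref{thm:honest}}

Write $\delta=\delta_n$, $k=1/\delta$ and $I=[t_0-\sqrt\delta,t_0+\sqrt\delta]$. By \eqref{eq:delta}, $\tau(E,k)=\delta^{-5/2}$. Note that $\delta\le\tau_n^{-2/5}\to0$.

\emph{Part (a).} Let $\lambda_e=\exp(\theta^{*T}X_e)$. Every $u$ within distance $1/B$ of $(1,0,\dots,0)^T$ satisfies $X_e^Tu\ge0$ for all $e$. Fix such a $u$ with $c^Tu\ne0$. Fix also a twice continuously differentiable $\phi$ with support in $[-1,1]$ and $0\le\phi\le\phi(0)=1$. For $0<\epsilon\le1$ consider
$$\theta(t)=\theta^*+\epsilon\delta\,\phi\big((t-t_0)/\sqrt\delta\big)\,u.$$
If $\epsilon$ is small and $n$ is large, this function is allowed in $\cP_n'$. It raises the intensity of the pair $e$ by an amount $\Delta_e(t)\in[0,C_0\epsilon\delta]$ that vanishes outside $I$. Here $C_0$ and the constants below do not depend on $\epsilon$.

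We divide this increase between single events and rare group events. The dual of the linear program for $\tau(E,k)$ provides $a\in[0,1]^E$ and $\pi\ge0$ with
$$a_e+m_e\ge1,\quad\text{where }m_e=\sum_{S\ni e}\pi(S),\qquad\text{and}\qquad\sum_ea_e+k\sum_S\pi(S)=\delta^{-5/2}.$$
Let $\IP_1$ be the law of the superposition of two independent Poisson processes.
\begin{itemize}
\item The first has points $(t,\{e\})$ with intensity $\lambda_e+a_e\Delta_e(t)$.
\item The second has points $(t,S)$, $t\in I$, with intensity $C_0\epsilon\delta\,\pi(S)$. At such a point, each $e\in S$ is kept independently with probability $(1-a_e)\Delta_e(t)/(C_0\epsilon\delta\,m_e)\le1$.
\end{itemize}
The pair $e$ then has intensity $\lambda_e+\Delta_e(t)$, so $\IP_1\in\cP_n'$.

The probability that the second process has a point is at most
$$2C_0\epsilon\,\delta^{3/2}\sum_S\pi(S)\le2C_0\epsilon.$$
The Kullback--Leibler divergence of the first process from $\IP_0$ is at most
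$$\sum_e\int_I\frac{a_e^2\Delta_e(t)^2}{\lambda_e}dt\le C\epsilon^2\delta^{5/2}\sum_ea_e\le C\epsilon^2.$$
By Pinsker's inequality, the total variation distance between $\IP_0$ and $\IP_1$ is at most $C\epsilon$. Choose $\epsilon$ so small that this is at most $\gamma$. With $\IP_0$-probability at least $1-2\alpha-\gamma$, an honest interval then contains both $c^T\theta^*$ and $c^T\theta^*+\epsilon\delta\,c^Tu$. This proves (a) with $c_1=\epsilon|c^Tu|$.

\emph{Part (b).} Let $y$ be as in (b), and let $\bar\vartheta_1$ maximize $\ell_{I,y}$ over $\Theta$. Let $\Omega_0$ be the event that $I$ contains no group event. Fix a law in $\cP_n'$. On $\Omega_0$ we have $\nabla\ell_{I,y}(\theta(t_0))=U_1+U_2-U_3$, where
\begin{align*}
U_1&=\sum_ey_eX_e\int_IdM^{\{e\}}(t),\qquad U_2=\sum_ey_eX_e\int_I\big(\lambda_e(t)-\lambda_e(t_0)\big)dt,\\
U_3&=\sum_{|S|\ge2}\int_I\mu_t(S)\,dt\,\sum_{e\in S}y_eX_e.
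\end{align*}
Since $y_e\le1$ and $y(E)\le\delta^{-5/2}$, we have $\IE\|U_1\|^2\le C\delta^{-2}$. The functions $\lambda_e$ have bounded second derivatives and $I$ is symmetric about $t_0$, so $\|U_2\|\le C\delta^{-5/2}\delta^{3/2}=C/\delta$.

For the third term, let $\Lambda(t)$ be the compensator of the number of group events in $I$ up to time $t$. Then $\|U_3\|\le Bk\,\Lambda(T)$. Let $\rho$ be the time of the first group event in $I$, with $\rho=T$ if there is none. By optional stopping, $\IE(\Ind_{\Omega_0}\Lambda(T))\le\IE\Lambda(\rho)\le1$. Thus $\IE(\Ind_{\Omega_0}\|U_3\|)\le B/\delta$. Now \eqref{eq:concave}, with $\tau|I|=2\delta^{-2}$, gives
$$\IE\big(\Ind_{\Omega_0}\,|c^T\bar\vartheta_1-\psi|\big)\le C_1\delta.$$

Next let $\bar\vartheta_2$ maximize \eqref{eq:lik} over $\Theta$ with the weights from (B2) and the interval $[t_0-h,t_0+h]$, where $h=\tau_n^{-1/5}$. By \eqref{eq:packvar}, the martingale part of the gradient at $\theta(t_0)$ has second moment at most $C\tau_nh$. As for $U_2$, the remaining part has norm at most $C\tau_nh^3$. After enlarging $C_1$, \eqref{eq:concave} gives
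$$\IE|c^T\bar\vartheta_2-\psi|\le C_1\tau_n^{-2/5}.$$
Let $J$ be the interval $c^T\bar\vartheta_1\pm2C_1\delta/\alpha$ on $\Omega_0$, and the interval $c^T\bar\vartheta_2\pm2C_1\tau_n^{-2/5}/\alpha$ otherwise. By Markov's inequality, each case contributes at most $\alpha/2$ to the probability of missing $\psi$. So $J$ is honest, and since $\delta\le\tau_n^{-2/5}$, it has the stated lengths with $c_2=4C_1/\alpha$. \qed

\end{document}
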